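\documentclass[a4paper,english]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\title{A note on the monotone Finner inequality for determinantal processes and on some sharp cases of the BK inequality.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{conjecture}{Conjecture}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}\par\nobreak}{\nopagebreak\hspace*{\fill}$\square$\vspace*{1.4ex}\par}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\piv}{\operatorname{piv}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\maketitle

\begin{abstract}
We show that a Hermitian determinantal process on a finite set satisfies Finner's inequality, with the same exponents as a product measure, when the functions are all increasing or all decreasing. From this we get the optimal lower bound for the gap in the BK inequality, for increasing events whose generators come from one family of disjoint sets. In particular, if such an event fails with probability $\alpha$, it occurs twice disjointly with probability at most $1-\alpha+\alpha\log\alpha$. For rare events this is asymptotically half of the BK bound. For independent points we allow overlapping generators: one of the two events may be any increasing event, and the bound $1-\alpha+\alpha\log\alpha$ holds for every event generated by sets of at most two points.
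\end{abstract}

\section{Introduction.}
Determinantal processes are among the best understood models of repulsion between points. Their negative dependence properties are studied in \cite{Ly} and, in the wider setting of strongly Rayleigh measures, in \cite{BBL}. The standard example is the uniform spanning tree of a finite connected graph \cite{BP}.

Let $\cN=\{1,\dots,N\}$ and let $Q$ be a Hermitian $N\times N$ matrix with $0\leq Q\leq I$. The determinantal process with kernel $Q$ is the random set $\phi\subset\cN$ such that
$$
P\{S\subset\phi\}=\det (Q_{xy})_{x,y\in S},\qquad S\subset\cN .
$$
All determinantal processes below are of this kind. The process is called basic if $Q$ is an orthogonal projection. If $Q$ is diagonal, the points are independent.

A family $\fA\subset 2^{\cN}$ closed under taking supersets is an increasing event, and its minimal members are its generators. We always assume $\emptyset\notin\fA$. For two increasing events, $\fA\circ\fB$ consists of the sets which contain a member of $\fA$ and a member of $\fB$ disjoint from each other. The BK inequality
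\begin{equation}\label{BK}
P\{\phi\in\fA\circ\fB\}\leq P\{\phi\in\fA\}\,P\{\phi\in\fB\}
\end{equation}
was proved in \cite{BK} for independent points and in \cite{BJ} for uniform subsets of a given size. R.~Lyons \cite{Ly} asked about it for determinantal processes, and it was verified to second order around diagonal kernels in \cite{MR}.

A.~Goldman \cite{G1} proved (\ref{BK}) for determinantal processes and events generated by simple points. He also treated events generated by disjoint sets, assuming the following conjecture (see \cite{G2} for $n\leq3$): for disjoint sets $A,A_1,\dots,A_n$,
\begin{equation}\label{GC}
P\{A\not\subset\phi\mid A_i\not\subset\phi,\ \forall i\leq n\}\leq
P\{A\not\subset\phi\mid A_i\not\subset\phi,\ \forall i\leq n-1\}.
\end{equation}
His argument passes through a consequence of (\ref{GC}), namely
\begin{equation}\label{GL}
P\{A_i\not\subset\phi,\ \forall i\}^{n-1}\leq\prod_{i=1}^{n}P\{A_j\not\subset\phi,\ \forall j\neq i\}.
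\end{equation}

Our aim is to find by how much (\ref{BK}) can be improved for these events. Put
$$
\alpha=P\{\phi\notin\fA\},\qquad \beta=P\{\phi\notin\fB\},\qquad \gamma=P\{\phi\notin\fA\cup\fB\},
$$
$$
\Delta=P\{\phi\in\fA\cap\fB\}-P\{\phi\in\fA\circ\fB\}.
$$
As observed in \cite{G1}, (\ref{BK}) is the lower bound $\Delta\geq\gamma-\alpha\beta$. We consider instead
\begin{equation}\label{LOG}
\Delta\geq\gamma\log\frac{\gamma}{\alpha\beta},
\end{equation}
where the right side is $0$ if $\gamma=0$. Since $\log t\geq 1-1/t$, inequality (\ref{LOG}) implies (\ref{BK}). For $\fA=\fB$ it reads
\begin{equation}\label{POI}
P\{\phi\in\fA\circ\fA\}\leq 1-\alpha+\alpha\log\alpha .
\end{equation}
The right side is $P\{Z\geq2\}$ for the Poisson variable $Z$ with $P\{Z=0\}=\alpha$. It is asymptotic to $\frac12P\{\phi\in\fA\}^2$ as $\alpha\to1$. As $\alpha\to0$, the lower bound on $\Delta$ exceeds the one given by (\ref{BK}) by a factor asymptotic to $\log(1/\alpha)$.

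We prove three groups of results.
\begin{enumerate}
\item Determinantal processes satisfy Finner's inequality \cite{Fi} for functions which are all increasing or all decreasing, with no loss in the exponents: Theorem \ref{TF} in section 2. This extends negative association to functions of overlapping sets. It contains (\ref{GL}), which therefore holds without the hypothesis (\ref{GC}).
\item For determinantal processes, (\ref{LOG}) holds when the generators of $\fA$ and $\fB$ come from one family of disjoint sets. For every possible triple $(\alpha,\beta,\gamma)$ with $\gamma\geq\alpha\beta>0$ it is optimal, even for simple points: Theorem \ref{TD} in section 3.
\item For independent points, (\ref{LOG}) holds when $\fB$ is generated by disjoint sets and $\fA$ is any increasing event. Also for independent points, (\ref{POI}) holds for a class of events which includes all those generated by sets of at most two points: Theorems \ref{TA} and \ref{TP} in section 4.
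\end{enumerate}
These results suggest the following statement, which we do not prove.
\begin{conjecture}\label{Con}
Inequality (\ref{POI}) holds for every determinantal process and every increasing event.
\end{conjecture}
\begin{remark}
For independent points, P.~Tesio \cite{Te} bounds the gap in (\ref{BK}) from below for all increasing events, in terms of influences and pivotal probabilities. Our bounds concern special events, but they involve only $\alpha,\beta,\gamma$ and are exact. Again for independent points, the theorem of J.~Baron and J.~Kahn \cite{BaK} implies a Poisson bound with parameter $-\sum_S\log P\{S\not\subset\phi\}$, the sum being over the generators. This parameter is at least $\log(1/\alpha)$, and it can be arbitrarily larger when the generators overlap. Earlier work related to Theorem \ref{TF} is discussed in section 5.
\end{remark}

\section{Finner's inequality for monotone functions of a determinantal process}
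We use the following facts from \cite{Ly} (see in particular sections 6 and 8 there).
\begin{enumerate}
\item[(a)] The complement of a determinantal process is determinantal. Every determinantal process is the trace on $\cN$ of a basic process on a larger finite set. A basic process has a non-random number of points.
\item[(b)] Let $\phi$ be basic and $0<P\{x\in\phi\}<1$. Conditionally on $x\in\phi$, and also conditionally on $x\notin\phi$, the set $\phi\setminus\{x\}$ is a basic process on $\cN\setminus\{x\}$.
\item[(c)] If $f$ is increasing and does not depend on the point $x$, then $\Cov(f(\phi),1_{\{x\in\phi\}})\leq0$.
\end{enumerate}
The proof follows the scheme by which T.~Feder and M.~Mihail \cite{FM} obtained negative association: one conditions on a point which is found by averaging. The choice of this point is dictated by the next lemma, in which the sum of all the weights is not restricted.

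\begin{lemma}\label{L2}
Let $0<p<1$. For $j=1,\dots,m$ let $\lambda_j>0$ and $r_j,s_j\geq0$ satisfy $pr_j+(1-p)s_j=1$. Suppose that
$$
\sum_{j:\,r_j>1}\lambda_j\leq1\qquad\text{and}\qquad\sum_{j}\lambda_j(r_j-1)\geq0 .
$$
Then
\begin{equation}\label{two}
p\prod_j r_j^{\lambda_j}+(1-p)\prod_j s_j^{\lambda_j}\leq1 .
\end{equation}
\end{lemma}
\begin{proof}
Put $\kappa=p/(1-p)$, so that $s_j-1=-\kappa(r_j-1)$, and
$$
u=\sum_{j:\,r_j>1}\lambda_j(r_j-1),\qquad v=\sum_{j:\,r_j\leq1}\lambda_j(1-r_j).
$$
By hypothesis $u\geq v\geq0$. The weighted arithmetic-geometric mean inequality, with the unused weight placed on the value $1$, gives
$$
\prod_{r_j>1}r_j^{\lambda_j}\leq1+u,\qquad\prod_{r_j>1}s_j^{\lambda_j}\leq1-\kappa u .
$$
For the other indices, $t\leq e^{t-1}$ gives
$$
\prod_{r_j\leq1}r_j^{\lambda_j}\leq e^{-v},\qquad\prod_{r_j\leq1}s_j^{\lambda_j}\leq e^{\kappa v}.
$$
So the left side of (\ref{two}) is at most $p(1+u)e^{-v}+(1-p)(1-\kappa u)e^{\kappa v}$. This expression is affine in $u$, with slope $p(e^{-v}-e^{\kappa v})\leq0$. It is therefore at most its value at $u=v$, which is
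$$
p(1+v)e^{-v}+(1-p)(1-\kappa v)e^{\kappa v}\leq p+(1-p)=1 .
$$
\end{proof}

\begin{theorem}\label{TF}
Let $\phi$ be a determinantal process on $\cN$. Let $S_1,\dots,S_m\subset\cN$ and $\lambda_1,\dots,\lambda_m>0$ satisfy
\begin{equation}\label{pack}
\sum_{j:\,x\in S_j}\lambda_j\leq1\qquad\text{for all }x\in\cN .
\end{equation}
Let $f_j:2^{\cN}\to[0,\infty)$ depend only on the points of $S_j$. If the $f_j$ are all increasing, or all decreasing, then
\begin{equation}\label{FIN}
E\prod_{j=1}^m f_j(\phi)^{\lambda_j}\leq\prod_{j=1}^m\big(Ef_j(\phi)\big)^{\lambda_j}.
\end{equation}
\end{theorem}
\begin{proof}
By (a) we may suppose that the functions are increasing and that $\phi$ is basic. We argue by induction on $N$. If $\phi$ is non-random, in particular if $N=0$, there is equality. If some $Ef_j(\phi)$ vanishes, both sides are zero. In the remaining case we normalize so that $Ef_j(\phi)=1$ for all $j$.

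Let $g=\sum_j\lambda_jf_j$. Since $|\phi|$ is constant,
$$
\sum_{x\in\cN}\Cov\big(g(\phi),1_{\{x\in\phi\}}\big)=0 .
$$
Points with $P\{x\in\phi\}\in\{0,1\}$ contribute nothing to this sum, and not all points are of this kind. Hence there is a point $x$ such that $p=P\{x\in\phi\}$ lies in $(0,1)$ and $\Cov(g(\phi),1_{\{x\in\phi\}})\geq0$. Put
$$
r_j=E[f_j(\phi)\mid x\in\phi],\qquad s_j=E[f_j(\phi)\mid x\notin\phi].
$$
Then $pr_j+(1-p)s_j=1$ and $\Cov(f_j(\phi),1_{\{x\in\phi\}})=p(r_j-1)$. The choice of $x$ gives $\sum_j\lambda_j(r_j-1)\geq0$. By (c), $r_j>1$ forces $x\in S_j$, so (\ref{pack}) gives $\sum_{r_j>1}\lambda_j\leq1$.

On $\cN\setminus\{x\}$ the functions $K\mapsto f_j(K\cup\{x\})$ and $K\mapsto f_j(K)$ are increasing and depend only on $S_j\setminus\{x\}$. By (b) and the induction hypothesis,
$$
E\prod_jf_j(\phi)^{\lambda_j}\leq p\prod_jr_j^{\lambda_j}+(1-p)\prod_js_j^{\lambda_j},
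$$
and Lemma \ref{L2} completes the proof.
\end{proof}

\begin{remark}
Neither hypothesis can be dropped. Suppose that (\ref{pack}) fails at a point $x$ with $0<P\{x\in\phi\}<1$. Then (\ref{FIN}) fails with $f_j(K)=1_{\{x\in K\}}$ for $S_j\ni x$ and $f_j=1$ for the other $j$. Next, let $\phi$ consist of one uniform point of $\{1,2\}$, and take $f_1(K)=1_{\{1\in K\}}$, $f_2(K)=1_{\{2\notin K\}}$ and $\lambda_1=\lambda_2=1$. The two sides of (\ref{FIN}) are then $1/2$ and $1/4$.
\end{remark}

With all the weights equal to $1/(n-1)$, Theorem \ref{TF} gives a Loomis--Whitney inequality.
\begin{prop}\label{LW}
Let $\phi$ be determinantal and let $J_1,\dots,J_n$, $n\geq2$, be disjoint subsets of $\cN$. For each $i$ let $\fD_i$ be a decreasing event which depends only on the points of $\bigcup_{j\neq i}J_j$. Then
$$
P\{\phi\in\fD_1\cap\dots\cap\fD_n\}^{n-1}\leq\prod_{i=1}^nP\{\phi\in\fD_i\}.
$$
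\end{prop}
Inequality (\ref{GL}) is the case $J_i=A_i$, $\fD_i=\{K:A_j\not\subset K,\ \forall j\neq i\}$.

\begin{remark}
In contrast, (\ref{GC}) does not extend to general decreasing events on disjoint blocks. It already fails when two of the conditioning sets share a point. Choose independently a uniform point of $\{a,a'\}$, one of $\{b,b'\}$ and one of $\{c,c'\}$. This is a basic process. Given $\{a,b\}\not\subset\phi$ and $\{b,c\}\not\subset\phi$, the trace of $\phi$ on $\{a,b,c\}$ is uniform among $\emptyset,\{a\},\{b\},\{c\},\{a,c\}$. The conditional probability of $a'\notin\phi$ is $2/5$. It rises to $1/2$ under the further condition $c'\notin\phi$.
\end{remark}

\section{The sharp BK inequality for increasing events generated by disjoint sets}
Let $U,V,C_1,\dots,C_n$, $n\geq1$, be disjoint subsets of $\cN$, the $C_i$ being nonempty. Suppose that
\begin{equation}\label{gen}
\begin{split}
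&\fA\text{ is generated by }C_1,\dots,C_n\text{ and by some subsets of }U,\\
&\fB\text{ is generated by }C_1,\dots,C_n\text{ and by some subsets of }V.
\end{split}
\end{equation}
The generators inside $U$, or inside $V$, may overlap or be absent. This covers the pairs of events considered in \cite{G1} which have a common generator. For the other pairs $\Delta=0$, and (\ref{LOG}) is the negative association inequality $\gamma\leq\alpha\beta$.

\begin{theorem}\label{TD}
Let $\phi$ be determinantal and let $\fA,\fB$ satisfy (\ref{gen}). Then (\ref{LOG}), and hence (\ref{BK}), holds. More precisely, if $\gamma>0$,
\begin{equation}\label{fin}
\Delta\geq n\gamma\Big[\Big(\frac{\gamma}{\alpha\beta}\Big)^{1/n}-1\Big]\geq\gamma\log\frac{\gamma}{\alpha\beta}.
\end{equation}
Conversely, let $n\geq1$ and let $\alpha,\beta,\gamma\in(0,1]$ satisfy $\alpha\beta\leq\gamma\leq\min(\alpha,\beta)$. Then these values are realized by a determinantal process and two events generated by simple points, with equality in the first inequality of (\ref{fin}). Thus (\ref{LOG}) cannot be improved at any such triple.
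\end{theorem}
\begin{proof}
If $\gamma=0$, then (\ref{LOG}) says $\Delta\geq0$, which is clear. Let $\gamma>0$. Denote by $\fD_i$ the event that the configuration contains no generator of $\fA$ or of $\fB$, except possibly $C_i$. Write $P\{\phi\in\fD_i\}=\gamma+\delta_i$, so that $\delta_i$ is the probability that $C_i$ is the only generator contained in $\phi$. Such a configuration lies in $\fA\cap\fB$ and not in $\fA\circ\fB$. Therefore $\sum_i\delta_i\leq\Delta$.

The event $\fD_i$ does not depend on $C_i$. The complement of $\fA$ does not depend on $V$, and the complement of $\fB$ does not depend on $U$. The intersection of these $n+2$ decreasing events has probability $\gamma$. Apply Proposition \ref{LW} to the blocks $C_1,\dots,C_n,V,U$ and then, as in \cite{G1}, the arithmetic-geometric mean inequality. We obtain
$$
\gamma^{n+1}\leq\alpha\beta\prod_{i=1}^n(\gamma+\delta_i)\leq\alpha\beta\Big(\gamma+\frac{\Delta}{n}\Big)^n .
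$$
This is the first inequality of (\ref{fin}). The second follows from $e^t-1\geq t$.

For the converse take $n+2$ independent points $u,v,c_1,\dots,c_n$. Let $u$ be absent with probability $\gamma/\beta$, let $v$ be absent with probability $\gamma/\alpha$, and let each $c_i$ be absent with probability $s=(\alpha\beta/\gamma)^{1/n}$. Let $\fA$ be generated by the points $u,c_1,\dots,c_n$ and $\fB$ by the points $v,c_1,\dots,c_n$. The three probabilities are then $\alpha,\beta,\gamma$, and $\Delta=n\gamma(1/s-1)$. As $n\to\infty$ this tends to $\gamma\log(\gamma/(\alpha\beta))$.
\end{proof}

For overlapping generators the same method gives Conjecture \ref{Con} up to a factor which depends on their size. For $K\in\fA$ define the set of pivotal points
$$
\piv_{\fA}(K)=\{x\in K:\ K\setminus\{x\}\notin\fA\}.
$$
It is the intersection of the generators contained in $K$. If it is nonempty, then $K\notin\fA\circ\fA$.

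\begin{prop}\label{wid}
Let $\phi$ be determinantal and let every generator of $\fA$ have at most $\ell$ points. Then
$$
P\{\phi\in\fA\circ\fA\}\leq1-\alpha+\frac1\ell\,\alpha\log\alpha .
$$
\end{prop}
\begin{proof}
We may suppose $\alpha>0$ and, adding an unused point if necessary, $N\geq2$. The event $\fD_x=\{K:K\setminus\{x\}\notin\fA\}$ is decreasing, does not depend on $x$, and contains the complement of $\fA$. Its probability is $\alpha+\delta_x$, where $\delta_x=P\{\phi\in\fA,\ x\in\piv_{\fA}(\phi)\}$. Proposition \ref{LW} gives $\alpha^{N-1}\leq\prod_x(\alpha+\delta_x)$. Hence
\begin{equation}\label{iso}
\alpha\log\frac1\alpha\leq\alpha\sum_x\log\Big(1+\frac{\delta_x}{\alpha}\Big)\leq\sum_x\delta_x .
\end{equation}
A configuration has at most $\ell$ pivotal points, and it has none if it lies in $\fA\circ\fA$. So $\sum_x\delta_x\leq\ell\,P\{\phi\in\fA\setminus(\fA\circ\fA)\}$.
\end{proof}
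The inequality between the two ends of (\ref{iso}) can also be derived from the entropy contraction of \cite{CGM}.

\begin{remark}
Negative association alone does not give (\ref{LOG}) up to any constant factor, even for simple points. On three points, give weight $1$ to the empty set, $2$ to each singleton, $M$ to each pair and $0$ to the full set. Fix a point $x$ and call the others $y,z$. The traces $\emptyset,\{y\},\{z\},\{y,z\}$ have weights $(2,M,M,0)$ when $x$ is present and $(1,2,2,M)$ when it is absent. The first law is stochastically smaller than the second, since
$$
\frac1{1+M}\geq\frac1{5+M}\qquad\text{and}\qquad\frac{M}{2+2M}\leq\frac{2+M}{5+M}.
$$
On three points this amounts to negative association. If $\fA=\fB$ is the family of nonempty sets, then $\Delta=6\alpha$, whereas $\log(1/\alpha)=\log(7+3M)$ is unbounded.
\end{remark}

\section{The sharp BK inequality for independent points and overlapping generators}
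In this section the kernel is diagonal. Put $p_x=P\{x\in\phi\}$ and $p_S=\prod_{x\in S}p_x$. Inequalities (\ref{LOG}) and (\ref{POI}) are trivial when $\gamma=0$, and otherwise their two sides are continuous in the $p_x$. In the lemmas and proofs we may therefore suppose $0<p_x<1$ for all $x$. We will use the function
$$
w(t)=\frac{1-t}{t}\log\frac1{1-t}=1-\sum_{k\geq1}\frac{t^k}{k(k+1)},\qquad0\leq t\leq1,
$$
which decreases from $w(0)=1$ to $w(1)=0$.

Let $\fA$ be any increasing event, possibly empty, and let $\fB$ be generated by disjoint sets $C_1,\dots,C_n$. For $K\subset\cN$ and $T\subset\{1,\dots,n\}$ put
$$
I(K)=\{i:C_i\subset K\},\qquad C_T=\bigcup_{i\in T}C_i,\qquad\pi_i=p_{C_i},\qquad\pi_T=p_{C_T}.
$$
The event $\fG=(\fA\cap\fB)\setminus(\fA\circ\fB)$ has probability $\Delta$. It consists of the sets $K\in\fA$ such that $I(K)\neq\emptyset$ and $K\setminus C_i\notin\fA$ for all $i\in I(K)$.

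For $K\notin\fA$ let $\mathcal T(K)$ be the family of the minimal sets $T$ such that $K\cup C_T\in\fA$. These sets are nonempty. Put
$$
m_T=P\{\phi\notin\fA\cup\fB,\ T\in\mathcal T(\phi)\}.
$$

\begin{lemma}\label{LH}
We have
\begin{equation}\label{H1}
\gamma\log\frac{\gamma}{\alpha\beta}\leq\sum_{T\neq\emptyset}m_T\log\frac1{1-\pi_T},
\end{equation}
and, for every $T\neq\emptyset$,
\begin{equation}\label{H2}
m_T\log\frac1{1-\pi_T}\leq P\{\phi\in\fG,\ I(\phi)=T\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\eta$ have the law of $\phi$ conditioned on $\phi\notin\fB$. Independently, let $J$ contain each index $i$ with probability $\pi_i$, these choices being independent. Looking at each block $C_i$ separately, we see that $\eta\cup C_J$ has the law of $\phi$.

If $\eta\notin\fA$, then $\eta\cup C_J\notin\fA$ exactly when $J$ contains no member of $\mathcal T(\eta)$. By Harris' inequality \cite{Ha}, decreasing events of independent points are positively correlated. Hence, on $\{\eta\notin\fA\}$,
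$$
P\{\eta\cup C_J\notin\fA\mid\eta\}\geq\prod_{T\in\mathcal T(\eta)}(1-\pi_T).
$$
Since $P\{\eta\notin\fA\}=\gamma/\beta$, it follows that
$$
\alpha\geq\frac\gamma\beta\;E\Big[\prod_{T\in\mathcal T(\phi)}(1-\pi_T)\ \Big|\ \phi\notin\fA\cup\fB\Big].
$$
Taking logarithms and applying Jensen's inequality gives (\ref{H1}).

Fix $T$ and let $\mathcal E$ be the event that $\phi\cup C_T\in\fG$ and $I(\phi\cup C_T)=T$. It is independent of $\phi\cap C_T$, so
$$
\pi_T\,P(\mathcal E)=P\{\phi\in\fG,\ I(\phi)=T\}.
$$
Suppose that $\phi\notin\fA\cup\fB$ and $T\in\mathcal T(\phi)$. Then $\phi\cup C_T\in\fA$ and $I(\phi\cup C_T)=T$. For $i\in T$, the set $(\phi\cup C_T)\setminus C_i$ is contained in $\phi\cup C_{T\setminus\{i\}}$, which is not in $\fA$ by minimality. So $\mathcal E$ occurs, and moreover $C_T\not\subset\phi$. Thus $m_T\leq(1-\pi_T)P(\mathcal E)$, and (\ref{H2}) follows from $w(\pi_T)\leq1$.
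\end{proof}

Summing (\ref{H2}) over $T$ and using (\ref{H1}), we obtain
\begin{theorem}\label{TA}
Let the points of $\phi$ be independent. If $\fB$ is generated by disjoint sets, then (\ref{LOG}) holds for every increasing event $\fA$.
\end{theorem}

For our last theorem the terms with $|T|=1$ must be evaluated exactly. Put
$$
\tau=P\{\phi\in\fG,\ |I(\phi)|\geq2\}.
$$
\begin{lemma}\label{LS}
In the setting of Lemma \ref{LH},
$$
\gamma\log\frac\alpha\gamma\geq\sum_{i=1}^nw(\pi_i)\,P\{\phi\notin\fA,\ I(\phi)=\{i\}\}-\tau .
$$
\end{lemma}
\begin{proof}
We have $\beta=\prod_i(1-\pi_i)$. Subtract both sides of (\ref{H1}) from $\gamma\log(1/\beta)$, and use (\ref{H2}) for $|T|\geq2$. This gives
$$
\gamma\log\frac\alpha\gamma\geq\sum_i(\gamma-m_{\{i\}})\log\frac1{1-\pi_i}-\tau .
$$
The event that $\phi\cup C_i\notin\fA$ and $C_j\not\subset\phi$ for all $j\neq i$ is independent of $\phi\cap C_i$. Therefore
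$$
\gamma-m_{\{i\}}=P\{\phi\notin\fB,\ \phi\cup C_i\notin\fA\}=\frac{1-\pi_i}{\pi_i}\,P\{\phi\notin\fA,\ I(\phi)=\{i\}\}.
$$
\end{proof}

For $0\leq p<1$ put $\theta_p(t)=w(pt)-w(t)$. In particular $\theta_0=1-w$ is an increasing homeomorphism of $[0,1]$.
\begin{lemma}\label{LC}
Let $X$ be a random variable with values in $[0,1]$, and let $c\in[0,1]$, $\varepsilon\geq0$. If $E\theta_0(X)+\varepsilon\geq\theta_0(c)$, then $E\theta_p(X)+\varepsilon\geq\theta_p(c)$.
\end{lemma}
\begin{proof}
Write $\theta_p=\Theta\circ\theta_0$. For $0<t<1$,
$$
\Theta'(\theta_0(t))=\frac{\sum_{k\geq1}(1-p^k)\,t^{k}/(k+1)}{\sum_{k\geq1}t^{k}/(k+1)}
$$
is a weighted mean of the numbers $1-p^k\in[0,1]$. Its derivative with respect to $\log t$ is the covariance of $k$ and $1-p^k$ for the same weights, which is nonnegative. So $\Theta$ is increasing, convex and $1$-Lipschitz. Hence
$$
E\theta_p(X)\geq\Theta(E\theta_0(X))\geq\Theta(\theta_0(c))-\varepsilon .
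$$
\end{proof}

Consider the following conditions on the generators of an increasing event.
\begin{enumerate}
\item[(i)] Two distinct generators have at most one common point.
\item[(ii)] If two distinct generators meet at a point $z$, then at most one generator avoids $z$ and meets both of them.
\end{enumerate}
Both conditions hold whenever all the generators have at most two points. They also hold for families of arbitrarily large sets, such as the axis-parallel lines of a box $\{1,\dots,k\}^d$.

\begin{theorem}\label{TP}
Let the points of $\phi$ be independent and let the generators of $\fA$ satisfy (i) and (ii). Then (\ref{POI}) holds. In particular it holds for every event generated by sets of at most two points.
\end{theorem}
\begin{proof}
Define
$$
\rho_{\fA}(K)=\begin{cases}
w(p_{\piv_{\fA}(K)})&\text{if }K\in\fA\text{ and }\piv_{\fA}(K)\neq\emptyset,\\
1&\text{if }K\in\fA\setminus(\fA\circ\fA)\text{ and }\piv_{\fA}(K)=\emptyset,\\
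0&\text{otherwise.}
\end{cases}
$$
This function is at most the indicator of $\fA\setminus(\fA\circ\fA)$. With $q=P\{\phi\notin\fA\}$, it is therefore enough to prove
\begin{equation}\label{rho}
E\rho_{\fA}(\phi)\geq q\log\frac1q .
\end{equation}
We use induction on $N$. If $\fA$ is empty, in particular if $N=0$, both sides vanish. Otherwise fix a point $x$ of some generator, and put $p=p_x$ and $\psi=\phi\setminus\{x\}$. On $\cN\setminus\{x\}$ define
$$
\fA_0=\{K:K\in\fA\},\qquad\fA_1=\{K:K\cup\{x\}\in\fA\},\qquad q_i=P\{\psi\notin\fA_i\}.
$$
Then $q=(1-p)q_0+pq_1$, and $\rho_{\fA}(K)=\rho_{\fA_0}(K)$ when $x\notin K$. The generators of $\fA_0$ are generators of $\fA$, so the induction hypothesis applies to $\fA_0$.

Suppose first that $\{x\}$ is a generator. Then $q=(1-p)q_0$, and $\piv_{\fA}(K\cup\{x\})=\{x\}$ for $K\notin\fA_0$. Hence
$$
E\rho_{\fA}(\phi)\geq(1-p)q_0\log\frac1{q_0}+p\,w(p)\,q_0=q\log\frac1q .
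$$

From now on $\{x\}$ is not a generator. Write the generators containing $x$ as $C_i\cup\{x\}$, $i=1,\dots,n$. The sets $C_i$ are nonempty, and they are disjoint by (i). If $\fB$ is the event they generate on $\cN\setminus\{x\}$, then $\fA_1=\fA_0\cup\fB$. Every generator of $\fA_1$ has the form $S\setminus\{x\}$ with $S$ a generator of $\fA$. Deleting $x$ creates no new intersection, so $\fA_1$ satisfies (i) and (ii), and the induction hypothesis applies to it.

Let $I$, $\fG$ and $\tau$ refer to the pair $\fA_0,\fB$ and to the process $\psi$. For $K\subset\cN\setminus\{x\}$ we examine
$$
d(K)=\rho_{\fA}(K\cup\{x\})-\rho_{\fA_1}(K).
$$
It vanishes when $K\notin\fA_1$. For $K\in\fA_1$, the set $\piv_{\fA}(K\cup\{x\})$ equals $\piv_{\fA_1}(K)\cup\{x\}$ if $K\notin\fA_0$, and equals $\piv_{\fA_1}(K)$ if $K\in\fA_0$.
\begin{enumerate}
\item Let $K\in\fA_1\setminus\fA_0$. If $I(K)=\{i\}$, then $\piv_{\fA_1}(K)=C_i$, and we put $X(K)=\pi_i$. If $|I(K)|\geq2$, then $K\in\fA_1\circ\fA_1$ and $\piv_{\fA_1}(K)=\emptyset$, and we put $X(K)=1$. Since $w(1)=0$, in both cases $d(K)=\theta_p(X(K))$.
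\item Let $K\in\fA_0$. The two pivotal sets coincide, and $K\cup\{x\}\in\fA\circ\fA$ implies $K\in\fA_1\circ\fA_1$. Hence $d(K)\geq0$.
\item Let, more specially, $K\in\fG$ and $|I(K)|\geq2$. Then $K\in\fA_1\circ\fA_1$, so $\rho_{\fA_1}(K)=0$ and both pivotal sets are empty. A generator of $\fA_0$ contained in $K$ meets every $C_i$ with $i\in I(K)$, because $K\setminus C_i\notin\fA_0$. By (ii) there is only one such generator. Thus the generators of $\fA$ contained in $K\cup\{x\}$ meet pairwise, and $d(K)=1$.
\end{enumerate}
Put $m=q_0-q_1=P\{\psi\in\fA_1\setminus\fA_0\}$. It is positive, since $C_1\in\fA_1\setminus\fA_0$. Let $E'$ denote expectation conditioned on $\psi\in\fA_1\setminus\fA_0$, and write $X=X(\psi)$. Items 1--3 and the induction hypothesis give
\begin{equation}\label{step}
E\rho_{\fA}(\phi)\geq(1-p)q_0\log\frac1{q_0}+pq_1\log\frac1{q_1}+p\big(mE'\theta_p(X)+\tau\big).
\end{equation}
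Put $c=m/q_0$, so that $q_1=q_0(1-c)$ and $q=q_0(1-pc)$. Then
\begin{equation}\label{ids}
q_1\log\frac{q_0}{q_1}=m\,w(c),\qquad q\log\frac{q_0}{q}=pm\,w(pc),
\end{equation}
and consequently
$$
q\log\frac1q=(1-p)q_0\log\frac1{q_0}+pq_1\log\frac1{q_1}+pm\,\theta_p(c).
$$
In view of (\ref{step}), it remains to show that
\begin{equation}\label{last}
E'\theta_p(X)+\frac\tau m\geq\theta_p(c).
\end{equation}
Apply Lemma \ref{LS} to $\fA_0$ and $\fB$, for which $\alpha=q_0$ and $\gamma=q_1$. By (\ref{ids}) it states that $m\,w(c)\geq mE'w(X)-\tau$. This is (\ref{last}) with $\theta_0$ in place of $\theta_p$. Lemma \ref{LC} now gives (\ref{last}), and hence (\ref{rho}).
\end{proof}

\begin{remark}
In the language of graphs, keep the vertices of any finite graph independently, with arbitrary probabilities. Let $\alpha$ be the probability that the kept vertices span no edge. Then they span two disjoint edges with probability at most $1-\alpha+\alpha\log\alpha$. Large matchings show that this is optimal for every $\alpha$. The use of Jensen's inequality on the neighbourhood of a point is in the spirit of the local arguments for the hard-core model in \cite{DJPR}.
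\end{remark}

\section{Extensions and concluding remarks}
Sections 2 and 3 use only the facts (a)--(c). These also hold for strongly Rayleigh measures, with the homogeneous ones in the role of basic processes. Indeed, this class is closed under complementation and conditioning, each of its members is a marginal of a homogeneous member, and its members are negatively associated (\cite{BBL}, in particular Theorems 4.2 and 4.9). So Theorems \ref{TF} and \ref{TD} and Propositions \ref{LW} and \ref{wid} are valid for all strongly Rayleigh measures on a finite set.

Theorem \ref{TF} also gives tail bounds. Let $Y_1,\dots,Y_m$ be functions of a determinantal process with values in $[0,1]$, all increasing or all decreasing. Suppose that each point is used by at most $k$ of them, and put $\mu=\frac1m\sum_jEY_j$. Taking $f_j=e^{tY_j}$ and $\lambda_j=1/k$, we get for every real $t$
$$
E\exp\Big(\frac tk\sum_jY_j\Big)\leq\prod_j\big(Ee^{tY_j}\big)^{1/k}\leq(1-\mu+\mu e^t)^{m/k}.
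$$
For $0<\mu\leq s<1$, Markov's inequality and optimization in $t$ then yield
$$
P\Big\{\sum_jY_j\geq ms\Big\}\leq\exp\Big(-\frac mk\Big[s\log\frac s\mu+(1-s)\log\frac{1-s}{1-\mu}\Big]\Big).
$$
The same bound holds for $P\{\sum_jY_j\leq ms\}$ when $0<s\leq\mu<1$.

These are the read-$k$ bounds of \cite{GLSS} for independent variables, with unchanged constants. Under a much weaker form of negative dependence, \cite{DLLSV} obtains the upper tail for supermodular functions and the lower tail for submodular functions, both centred at the mean for independent points. Here monotonicity suffices, both tails are covered, and the centre is the true mean. For example, the number of leaves of a uniform spanning tree satisfies both bounds with $k=2$, because having degree at most one is a decreasing event and each edge has two ends. Gaussian concentration for this number was proved in \cite{PP}.

We have not proved (\ref{GC}), and we have not treated the conditioned processes which appear in Theorem 2 of \cite{G1}. Conjecture \ref{Con} is also left open. For a general kernel and generators of two points, Proposition \ref{wid} loses a factor $2$ in the lower bound on $\Delta$. For independent points, the first case not covered by Theorem \ref{TP} is that of general generators of three points.

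\begin{thebibliography}{99}
\bibitem{BaK} J.~D.~Baron and J.~Kahn, A natural extension of the BK inequality, arXiv:1905.02883.
\bibitem{BJ} J.~van den Berg and J.~Jonasson, A BK inequality for randomly drawn subsets of fixed size, Probab. Theory Related Fields 154 (2012).
\bibitem{BK} J.~van den Berg and H.~Kesten, Inequalities with applications to percolation and reliability, J. Appl. Probab. 22 (1985), 556--569.
\bibitem{BBL} J.~Borcea, P.~Br\"and\'en and T.~M.~Liggett, Negative dependence and the geometry of polynomials, J. Amer. Math. Soc. 22 (2009), 521--567.
\bibitem{BP} R.~Burton and R.~Pemantle, Local characteristics, entropy and limit theorems for spanning trees and domino tilings via transfer-impedances, Ann. Probab. 21 (1993).
\bibitem{CGM} M.~Cryan, H.~Guo and G.~Mousa, Modified log-Sobolev inequalities for strongly log-concave distributions, Ann. Probab. 49 (2021).
\bibitem{DJPR} E.~Davies, M.~Jenssen, W.~Perkins and B.~Roberts, On the average size of independent sets in triangle-free graphs, Proc. Amer. Math. Soc. 146 (2018).
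\bibitem{DLLSV} S.~Duppala, G.~Z.~Li, J.~Luque, A.~Srinivasan and R.~Valieva, Concentration of submodular functions and read-$k$ families under negative dependence, arXiv:2309.05554.
\bibitem{FM} T.~Feder and M.~Mihail, Balanced matroids, Proc. 24th ACM Symposium on Theory of Computing (1992).
\bibitem{Fi} H.~Finner, A generalization of H\"older's inequality and some probability inequalities, Ann. Probab. 20 (1992).
\bibitem{GLSS} D.~Gavinsky, S.~Lovett, M.~Saks and S.~Srinivasan, A tail bound for read-$k$ families of functions, Random Structures Algorithms 47 (2015).
\bibitem{G1} A.~Goldman, A note related to the CS decomposition and the BK inequality for discrete determinantal processes, arXiv:1905.03579.
\bibitem{G2} A.~Goldman, The CS decomposition and conditional negative correlation inequalities for determinantal processes, arXiv:2005.12824.
\bibitem{Ha} T.~E.~Harris, A lower bound for the critical probability in a certain percolation process, Proc. Cambridge Philos. Soc. 56 (1960).
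\bibitem{Ly} R.~Lyons, Determinantal probability measures, Publ. Math. Inst. Hautes \'Etudes Sci. 98 (2003), 167--212.
\bibitem{MR} F.~Merkl and S.~W.~W.~Rolles, Perturbation analysis of the van den Berg Kesten inequality for determinantal probability measures, Electron. J. Probab. 18 (2013), no.~92.
\bibitem{PP} R.~Pemantle and Y.~Peres, Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures, Combin. Probab. Comput. 23 (2014).
\bibitem{Te} P.~Tesio, How much do increasing events occur disjointly?, arXiv:2610.32658.
\end{thebibliography}

\end{document}
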